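# Cohort methods for case–control studies: insertion weights and an exact exchange rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many matching and balancing methods are available for cohort studies. Few have been used in case–control studies, where they must be run on the controls although the weights are needed for the cases. We show how to use all of them. Each case is inserted into a random half of the controls, the unmodified algorithm is run, and the case keeps the weight it receives. For every algorithm and sample size, the estimation error equals the imbalance left among the controls plus a mean-zero term. Our variance bound for this term reduces to the semiparametric efficiency bound at the true weights. No smoothness, algorithmic stability or known prevalence is required. We then show that every cohort estimator, however it uses the outcomes, has a case–control version with essentially no larger mean squared error, and we find the exact threshold on the sample sizes. Thus, under bounded overlap, the two designs have the same minimax risks for all relative effects, up to constant factors in sample size and risk. No construction of a synthetic cohort can achieve this.

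**Key words**: Case–control studies, causal inference, matching, balancing weights, semiparametric efficiency, comparison of experiments

## Introduction

Propensity score methods [1], matching [2] and direct covariate balancing [3,4] compute weights without looking at outcomes. In a cohort, the error of the weighted estimate is therefore the imbalance left by the weights plus mean-zero noise, however the weights were found. This is what justifies choosing a method by its balance.

In a case–control (CC) study of a rare outcome, the propensity score can be learned from the controls [5,6]. Liu et al. [7] study the underlying condition, control exchangeability, for three designs. A fitted model can be evaluated at the cases, but a matching algorithm only weights the records it was given. Liu et al. therefore add a second stage to radius matching, in which controls donate their weights to nearby cases. Their convergence argument treats a score with finitely many values. Balancing weights and doubly robust estimation of the effect among the treated are left open.

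Other results also treat one method at a time. Jiang et al. [8] give an efficient estimator of the marginal risk ratio under rate conditions on two nuisance estimators. The equivalence of prospective and retrospective analyses of Prentice and Pyke [9] concerns logistic models. Case–control weighting [10] requires the prevalence.

In this paper, we determine which cohort methods carry over to CC data, and at what price. Theorem 1 gives a CC version of every outcome-free weighting algorithm, at a cost of one run per case. Theorem 2 transfers every cohort estimator. Theorem 3 shows that its sample size condition is exact. Theorem 4 shows that the general transfer cannot come from simulating a cohort and, unlike insertion, needs exponentially many runs.

To our knowledge these theorems are new, but several ingredients are not. Adding a point to a sample and appealing to exchangeability underlies conformal prediction [11] and the Mecke formula [12]. Soloff et al. [13] showed that subsampling stabilizes the predictions of any bounded algorithm. For a single observation, our general transfer is the unbiased risk formula of positive-unlabeled learning [14], an instance of the loss corrections in [15]. We extend it to whole estimators using Hoeffding's decomposition [16] and the tensorization of contractions familiar from second quantization [17].

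## Methodology

Let $X=(C,A)$ consist of confounders and a binary exposure, and let $Y$ be the outcome. Following [7], our leading examples are the marginal risk ratio (mRR) and the marginal risk ratio among the treated (mRRT):

$$
\psi_{mRR}=\frac{\mathbb E\{\mathbb P(Y=1\mid A=1,C)\}}{\mathbb E\{\mathbb P(Y=1\mid A=0,C)\}},\qquad
\psi_{mRRT}=\frac{\mathbb P(Y=1\mid A=1)}{\mathbb E\{\mathbb P(Y=1\mid A=0,C)\mid A=1\}}.
$$

### Case–control design

We observe independent controls $X_1,\dots,X_{N_0}\sim P_0$ and cases $X'_1,\dots,X'_{N_1}\sim P_1$, where $P_1$ is the population law of $X$ given $Y=1$. Write $Pf=\int f\,dP$. We assume that $r=dP_1/dP_0$ exists. The odds of being a case in the sample are then $(N_1/N_0)\,r(X)$.

Control exchangeability states that $\pi_a(C)=P_0(A=a\mid C)$ is the population propensity score. Under this condition and positivity, inverse probability weighting writes each parameter as a ratio of two quantities of the form

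$$\psi=P_1\omega=P_0t,$$

with $\omega$ and $t$ as follows.

| Quantity | True weight $\omega(X)$ | Target $t(X)$ |
|---|---|---|
| mRR, exposure level $a$ | $\mathbb I(A=a)/\pi_a(C)$ | $r(C,a)$ |
| mRRT, numerator | $A$ | $A\,r(C,1)$ |
| mRRT, denominator | $(1-A)\pi_1(C)/\pi_0(C)$ | $A\,r(C,0)$ |

For a function $v$, define

$$
\ell(v)=\frac1{N_1}\sum_j v(X'_j)-\frac1{N_0}\sum_i\{v(X_i)r(X_i)-t(X_i)\}-\psi ,
$$

which has mean zero. Differentiating $P_1\omega$ along scores $s_1$ for $P_1$ and $s_0$ for $P_0$ gives $P_1(\omega s_1)-P_0\{(\omega r-t)s_0\}$. Hence an estimator is efficient in the nonparametric model when its error is $\ell(\omega)$ to first order. The efficiency bound is

$$
\frac{\operatorname{Var}_{P_1}(\omega)}{N_1}+\frac{\operatorname{Var}_{P_0}(\omega r-t)}{N_0}. \tag{1}
$$

For the mRR, $\psi+\ell(\omega)$ is a constant multiple of the one-step estimator of [7,8] computed with the true nuisance functions.

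### Case–control variants

Our theorems concern arbitrary pairs $(P_0,P_1)$, and control exchangeability serves only to interpret $\psi$. They cover case–cohort studies and, conditionally on $N_0$ and $N_1$, test-negative studies. Controls may be selected with probabilities depending on $C$. Theorems 1 and 2 do not use the fact that $A$ is binary.

If the controls are non-cases and all conditional risks are at most $\epsilon$, Bayes' rule shows that $\omega$ is within a factor $(1-\epsilon)^{\pm1}$ of the population weight. The same then holds for $\psi$.

### Estimators

#### *Insertion weights*

A *weighting rule* assigns to each of $n$ records a weight $w_i=w(x_i;x_{-i})$, where $w$ is measurable and symmetric in its last $n-1$ arguments. It may fit a propensity score by machine learning, match with or without replacement, or search over calipers until a balance criterion is met. In a cohort one would use the estimator $n^{-1}\sum_iw_iY_i$.

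Fix $2\le n\le N_0/2$ and $L\ge1$. The default is $n=\lfloor N_0/2\rfloor$ and $L=1$.

1. For case $j$, draw a uniformly random set $D$ of $n-1$ controls.
2. Run the rule on these controls and the case, without outcome labels. Record the weight $w(X'_j;X_D)$ of the case.
3. Let $m_j$ be the average of $L$ repetitions. Draw all sets independently, across repetitions and across cases.

The *insertion estimator* is $\hat\psi=N_1^{-1}\sum_jm_j$. For exact matching, an untreated case inserted into a stratum with $k_1$ treated and $k_0$ untreated controls gets weight $k_1/(k_0+1)$. Insertion thus generalizes the add-one correction of Jewell [18].

Apply the rule to $n$ controls and define

$$
I=\frac1n\sum_{i=1}^n\{w_i\,r(X_i)-t(X_i)\}.
$$

This is the imbalance of the function $r$. Up to scale, it is the conditional bias of the rule in a cohort whose risk is proportional to $r$. Let $\bar m_i$ be the average weight of control $i$ over all sets of $n$ controls that contain it, and put

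$$
\bar I=\frac1{N_0}\sum_{i=1}^{N_0}\{\bar m_i\,r(X_i)-t(X_i)\}.
$$

Finally, let $\alpha=n/N_0$ and

$$
W=w(X'_1;X_2,\dots,X_n),\qquad F=w_1r(X_1)-t(X_1),\qquad v(x)=\mathbb E\,w(x;X_2,\dots,X_n).
$$

**Theorem 1.** *For any weighting rule such that $W$ and $F$ have finite variance,*

$$\hat\psi-\psi=\bar I+\varepsilon,$$

*where the following hold.*

*(a) $\mathbb E\varepsilon=0$, $\ \mathbb E\bar I=\mathbb EI$ and $\operatorname{Var}(\bar I)\le\alpha\operatorname{Var}(I)$.*

*(b)* $\displaystyle \operatorname{Var}(\varepsilon)\le \frac{\operatorname{Var}(W)}{N_1}+\frac{\operatorname{Var}(F)}{N_0}.$

*(c) If $W$ and $F$ lie in intervals of lengths $b_1$ and $b_0$, then with probability at least $1-\delta$,*

$$|\varepsilon|\le\left\{\left(\frac{b_1^2}{2N_1}+\frac{b_0^2}{N_0}\right)\log\frac2\delta\right\}^{1/2}.$$

*(d)* $\displaystyle \mathbb E\{\varepsilon-\ell(v)\}^2\le\Big(\alpha+\frac1L\Big)\frac{\mathbb E\operatorname{Var}(W\mid X'_1)}{N_1}+2\alpha\,\frac{\mathbb E\operatorname{Var}(F\mid X_1)}{N_0}.$

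Appendix A contains the proof. By (a), the bias is exactly that of the cohort method at sample size $n$. In (b), the denominator is the full $N_0$, although each run sees at most half of the controls. For $w=\omega$ the bound is attained and equals (1).

Insertion is also the only bias-preserving extension of the rule. Any statistic with the same expectation as $\hat\psi$ at all $(P_0,P_1)$ becomes, after averaging over orderings of each sample, the insertion estimator with $L=\infty$. This is Halmos's argument [19]: on a finite support, the expectation is a polynomial in the cell probabilities whose coefficients determine the symmetrized statistic.

**Corollary 1.** *Let $r$ and $\omega$ be bounded and $N_1\asymp N_0\to\infty$. Suppose that $N_0\,\mathbb EI^2\to0$ and that either*

*(i) $\mathbb E\{w_1-\omega(X_1)\}^2\to0$; or*

*(ii) $v\to\omega$ in $L^2(P_0)$, $\ \mathbb Ew_1^2$ is bounded, $\alpha\to0$ and $L\to\infty$.*

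*Then $N_0\,\mathbb E\{\hat\psi-\psi-\ell(\omega)\}^2\to0$. Thus $\hat\psi$ is asymptotically normal and efficient.*

Condition (ii) allows weights that are correct only on average, such as integer match counts.

#### *Efficient estimation of $\psi_{mRRT}$ by balancing*

Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of $C$, with measurable kernel $\kappa$ and $\kappa(c,c)\le1$. Consider the rule that gives treated records weight zero and chooses the other weights to minimize

$$
J(w)=n\|\zeta(w)\|_{\mathcal H}^2+\frac1n\sum_iw_i^2,\qquad \zeta(w)=\frac1n\sum_i(w_i-A_i)\,\kappa(C_i,\cdot).
$$

These are the kernel balancing weights of Kallus [20] and of Hirshberg et al. [21], who proved their efficiency in cohorts. Insert the cases with the default settings and put

$$\hat\psi_{mRRT}=\sum_jA'_j\Big/\sum_jm_j .$$

**Corollary 2.** *Suppose that $\mathcal H$ is dense in $L^2$ of the control covariate law, $r$ is bounded, $r(\cdot,0)\in\mathcal H$, $\pi_0\ge\eta>0$, and the denominator of the mRRT is positive. If $N_1\asymp N_0\to\infty$, then $\hat\psi_{mRRT}$ is asymptotically normal and efficient.*

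No model or smoothness is assumed for the propensity score. The estimator also never divides by an estimated probability of being a control, which caused the instability of the one-step estimator in [7]. Both corollaries are proved in Appendix B.

#### *Transfer of arbitrary cohort estimators*

Doubly robust, targeted and higher-order estimators use the outcomes nonlinearly. To treat them, suppose that $r\le B$ and choose any $0<\rho<1/B$. Define the *reference cohort* $Q$ by

$$X\sim P_0,\qquad Q(Y=1\mid X)=\rho\,r(X).$$

This cohort has the population's propensity score and the population's law of $X$ among cases. It therefore has the same mRR, the same mRRT and the same conditional risk ratios. Its outcome frequency $\rho$ is chosen by the analyst and is unrelated to the true prevalence.

Let $T$ be a statistic of $n$ cohort records, with values in a separable Hilbert space. Averaging over orderings and random seeds cannot increase its mean squared error, so we take it symmetric and nonrandom. Put $\alpha=n/N_0$ and $\beta=n\rho/N_1$, and consider the condition

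$$
\alpha<1,\qquad\beta<1,\qquad(1-\alpha)(1-\beta)\ge\rho B. \tag{2}
$$

**Theorem 2.** *Under (2), there is a CC statistic $T^*$, determined by $T,\rho,N_0$ and $N_1$, with the following properties at every pair $(P_0,P_1)$ with $r\le B$ and $\mathbb E_Q\|T\|^2<\infty$.*

*(a) If $n\le N_1$, then $\mathbb ET^*=\mathbb E_QT$ and $\mathbb E\|T^*-\theta\|^2\le\mathbb E_Q\|T-\theta\|^2$ for every $\theta$.*

*(b) If $n>N_1$, then $\mathbb E\|T^*-\theta\|^2\le2\,\mathbb E_Q\|T-\theta\|^2$ for every $\theta$. If (2) also holds with $N_1$ replaced by $(1-\epsilon)N_1$, where $0<\epsilon<1$, then the factor 2 can be replaced by $(1-e^{-\epsilon^2N_1/2})^{-1}$.*

In case (a) the statistic is

$$
T^*=\sum_{k=0}^n\binom nk\rho^k\operatorname{Ave}\sum_{y\in\{0,1\}^k}(-1)^{k-|y|}\,T\big\{(X'_{j_1},y_1),\dots,(X'_{j_k},y_k),(X_{i_1},0),\dots,(X_{i_{n-k}},0)\big\}. \tag{3}
$$

Here $|y|=\sum_ly_l$, and the average is over distinct cases and distinct controls. For $T=(n\rho)^{-1}\sum_iw_iY_i$, only the term $k=1$ survives, and (3) is the insertion estimator with $L=\infty$.

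For example, take 1,000 cases and 4,000 controls with $r\le4$. However rare the disease is, these data match the bias and variance of every estimator based on a reference cohort of 1,000 people with outcome frequency 15%.

The reference cohort is smaller than the CC sample, but no first-order efficiency is lost. The efficient influence function of $\psi$ in the cohort is, when $\rho$ is treated as a fixed scale factor,

$$\varphi=\omega(X)\{Y/\rho-r(X)\}+t(X)-\psi.$$

The linear map (3) fixes constants and sends the sample mean $\bar\varphi$ to $\ell(\omega)$. So if $\mathbb E_Q(T-\psi-\bar\varphi)^2=o(1/n)$, with $n\le N_1$ and $n\asymp N_0\asymp N_1$, part (a) applied to this remainder shows that $T^*$ is efficient.

Now fix any model $\mathcal P$ of pairs with $r\le B$, and any parameter on $\mathcal P$ whose range has diameter $d<\infty$. Let $R_{CC}$ be its minimax mean squared error from the CC data, and $R_Q(n)$ that from $n$ members of the reference cohort.

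**Corollary 3.** *With $\rho=1/(4B)$,*

$$
R_Q\big(N_0+\lceil8BN_1\rceil\big)-d^2e^{-N_1/4}\ \le\ R_{CC}\ \le\ 2R_Q\big(\lfloor\min(N_0/2,\,2BN_1)\rfloor\big).
$$

When the number of controls per case is of order $B$, the two cohort sizes differ by a constant factor. Minimax results for cohorts, such as those under low smoothness [22], then apply to CC studies whose reference cohorts meet their hypotheses. Theorem 2 and Corollary 3 are proved in Appendix C.

#### *Limits of the transfer*

Condition (2) is exact, even for the mRR and even if biased estimators are allowed.

**Theorem 3.** *Fix $B>1$ and $0<\rho<1/B$. Let $n\to\infty$ with $n/N_0\to\alpha$ and $n\rho/N_1\to\beta$, where $\alpha,\beta\in(0,1)$ and $(1-\alpha)(1-\beta)<\rho B$. There are models $\mathcal P_n$, with one binary confounder and $r\le B$, in which the mRR satisfies $\liminf R_{CC}/R_Q(n)>1$.*

One might try to prove Theorem 2 by assembling a synthetic cohort from the CC data. This is impossible, no matter how large the CC study is.

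**Theorem 4.** *Fix any $N_0,N_1,n$ and $0<\rho<1/2$, and let $\gamma>e^{-n\rho^2/8}$.*

*(a) For every randomized map from CC data to $n$ cohort records, there is a pair with $r\le2$ at which the law of the output has total variation distance at least $1-2\gamma$ from $Q^n$.*

*(b) Consider any procedure that sees the CC data and accesses $T$ only through at most $H$ evaluations, possibly adaptive. There are a pair with $r\le2$, a number $\theta\in\{-1,1\}$ and a statistic $|T|\le1$ such that $\mathbb E_Q(T-\theta)^2\le\gamma$, while the procedure has mean squared error at least $1-H\gamma$ for $\theta$.*

So exponentially many evaluations, as in (3), are unavoidable for a general black box, whereas outcome-free weights need only $N_1$. The proofs are in Appendices D and E.

### Inference

For the targets in the table, $\bar I$ is linear in $r$, with coefficients computed from the controls. Suppose that $r$ belongs to a class $\mathcal F$ of functions with values in $[0,B]$, and that $0\le w\le b$. Add $\sup_{r\in\mathcal F}|\bar I|$ to the bound in Theorem 1(c), with $b_1=b$ and $b_0=B(b+1)$. This is the half-width of a finite-sample confidence interval for $\psi$, valid for any such rule.

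Under Corollary 1, an asymptotic interval is available without estimating $r$. Split both samples into a fixed number of equal groups and compute the estimate in each. The results are independent and asymptotically normal, so Student's interval applies whenever the limiting variance is positive [23].

### Diagnostic procedures

Liu et al. recommend checking balance among the controls and overlap between cases and controls. Theorem 1 gives each check a precise role. Balance should be assessed with the averaged weights $\bar m_i$, which can be approximated by Monte Carlo, since $\bar I$ accounts for all of the bias. Overlap enters the bound on the noise through the factor $r$ in $F$. No balance between cases and controls is required.

## Examples

The following examples show why both insertion and subsampling are needed.

*Donation does not extend to other matching rules.* Let $C$ be uniform on a circle of length one, with $\pi_1=1/2$ and $r=1$. The true mRRT weight of an untreated case is 1. Match each of $k_1$ treated controls to the nearest of $k_0\ge3$ untreated controls, and let an untreated case take the weight of its nearest untreated control.

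A control whose nearest-neighbor cell has length $V$ has expected weight $k_1V$ and is chosen as donor with probability $V$. Since $2V\sim\mathrm{Beta}(2,k_0-2)$, the expected donated weight is

$$k_1k_0\,\mathbb EV^2=\frac32\cdot\frac{k_1}{k_0+1}\longrightarrow\frac32 .$$

By symmetry, a case inserted among the same controls has expected weight $k_1/(k_0+1)\to1$.

*Insertion into all of the controls can fail.* Let $s=\pm1$ be a fair covariate unrelated to everything else, and let $\omega$ and $r$ be bounded. Take

$$w_i=\omega(X_i)\Big(1+\prod_{l\ne i}s_l\Big).$$

Since $\prod_{l\ne i}s_l=s_i\prod_ls_l$, we have $\mathbb EI^2=O(1/n)$. But if every case is inserted into the full control sample, the estimate is close to $0$ or to $2\psi$, each with probability one half. With half-samples, Theorem 1 gives root-$n$ consistency for this same rule. The construction resembles counterexamples for conformal prediction [24].

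## Discussion

Under control exchangeability, CC studies do not need their own collection of matching and weighting methods. Existing cohort software can be run unchanged, and its error is governed by the balance it achieves among the controls. More generally, under bounded overlap, outcome-dependent sampling with unknown prevalence costs only a constant factor in sample size for any relative effect.

The results have limitations. The bias of an insertion estimator is that of the cohort method on at most half of the controls, which matters when imbalance decreases slowly. Theorem 2 needs bounded $r$ and, beyond weighting estimators, is mainly a statement about attainable accuracy. The finite-sample interval may be conservative. We have not studied numerical performance, and none of the results addresses unmeasured confounding or failure of control exchangeability.

## References

1. Rosenbaum PR, Rubin DB. The central role of the propensity score in observational studies for causal effects. *Biometrika*. 1983;70:41–55.
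2. Abadie A, Imbens GW. Large sample properties of matching estimators for average treatment effects. *Econometrica*. 2006;74:235–267.
3. Hainmueller J. Entropy balancing for causal effects. *Polit Anal*. 2012;20:25–46.
4. Zubizarreta JR. Stable weights that balance covariates for estimation with incomplete outcome data. *J Am Stat Assoc*. 2015;110:910–922.
5. Robins JM. Comment on "Choice as an alternative to control in observational studies". *Stat Sci*. 1999;14:281–293.
6. Månsson R, Joffe MM, Sun W, Hennessy S. On the estimation and use of propensity scores in case-control and case-cohort studies. *Am J Epidemiol*. 2007;166:332–339.
7. Liu Y, Koushik A, Boileau P, et al. Causal inference via propensity scores for case–control studies. arXiv:2608.20080.
8. Jiang C, Talbot D, Carazo S, Schnitzer ME. A double machine learning approach for the evaluation of COVID-19 vaccine effectiveness under the test-negative design. arXiv:2310.04578.
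9. Prentice RL, Pyke R. Logistic disease incidence models and case-control studies. *Biometrika*. 1979;66:403–411.
10. van der Laan MJ. Estimation based on case-control designs with known prevalence probability. *Int J Biostat*. 2008;4(1):17.
11. Vovk V, Gammerman A, Shafer G. *Algorithmic Learning in a Random World*. Springer; 2005.
12. Last G, Penrose M. *Lectures on the Poisson Process*. Cambridge University Press; 2017.
13. Soloff JA, Barber RF, Willett R. Bagging provides assumption-free stability. arXiv:2301.12600.
14. du Plessis MC, Niu G, Sugiyama M. Convex formulation for learning from positive and unlabeled data. *ICML*; 2015.
15. van Rooyen B, Williamson RC. Learning in the presence of corruption. arXiv:1504.00091.
16. Hoeffding W. A class of statistics with asymptotically normal distribution. *Ann Math Stat*. 1948;19:293–325.
17. Janson S. *Gaussian Hilbert Spaces*. Cambridge University Press; 1997.
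18. Jewell NP. On the bias of commonly used measures of association for 2×2 tables. *Biometrics*. 1986;42:351–358.
19. Halmos PR. The theory of unbiased estimation. *Ann Math Stat*. 1946;17:34–43.
20. Kallus N. Generalized optimal matching methods for causal inference. *J Mach Learn Res*. 2020;21(62).
21. Hirshberg DA, Maleki A, Zubizarreta JR. Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
22. Robins JM, Li L, Mukherjee R, Tchetgen Tchetgen E, van der Vaart A. Minimax estimation of a functional on a structured high-dimensional model. *Ann Stat*. 2017;45:1951–1987.
23. Ibragimov R, Müller UK. t-statistic based correlation and heterogeneity robust inference. *J Bus Econ Stat*. 2010;28:453–468.
24. Bian M, Barber RF. Training-conditional coverage for distribution-free predictive inference. *Electron J Stat*. 2023;17:2044–2066.
25. Blum A, Kalai A, Langford J. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*; 1999.
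26. Kaas R, Buhrman JM. Mean, median and mode in binomial distributions. *Stat Neerl*. 1980;34:13–18.
27. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*. 1995;1:59–79.

# Appendix

## A. Proof of the error decomposition for insertion weights

For a function $h$ of $k$ arguments, let $\mathbb Uh$ be its average over ordered $k$-tuples of distinct controls. Norms are $L^2$ norms. Call $h$ *degenerate* if it integrates to zero in each argument. We use three standard facts [16].

- U-statistics of degenerate kernels of different orders are orthogonal.
- A degenerate kernel of order $k$ satisfies $\mathbb E(\mathbb Uh)^2\le\|h\|^2/\binom{N_0}k$.
- Any kernel of order $k$ satisfies $\operatorname{Var}(\mathbb Uh)\le(k/N_0)\operatorname{Var}(h)$.

**Lemma.** *Let $g(x_1;x_2,\dots,x_n)$ be square integrable and symmetric in its last $n-1$ arguments, with $\int g\,dP_0(x_1)=0$. If $\alpha\le1/2$, then $\mathbb E(\mathbb Ug)^2\le\|g\|^2/N_0$. If also $\mathbb E(g\mid X_1)=0$, then $\mathbb E(\mathbb Ug)^2\le2\alpha\|g\|^2/N_0$.*

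*Proof.* In the Hoeffding decomposition of $g$, all components not involving $x_1$ vanish. By symmetry, there are degenerate kernels $h_k$ of order $k$ such that

$$
g=\sum_{k=1}^n\ \sum_{S\subset\{2,\dots,n\},\,|S|=k-1}h_k(x_1;x_S),\qquad \|g\|^2=\sum_k\binom{n-1}{k-1}\|h_k\|^2 .
$$

Thus $\mathbb Ug=\sum_k\binom{n-1}{k-1}\mathbb Uh_k$. Moreover,

$$
\binom{n-1}{k-1}\Big/\binom{N_0}{k}=\frac k{N_0}\binom{n-1}{k-1}\Big/\binom{N_0-1}{k-1}\le\frac{k\alpha^{k-1}}{N_0}.
$$

It follows that

$$
\mathbb E(\mathbb Ug)^2\le\frac1{N_0}\sum_kk\alpha^{k-1}\binom{n-1}{k-1}\|h_k\|^2 .
$$

For $\alpha\le1/2$, the factor $k\alpha^{k-1}$ is nonincreasing in $k$. It equals 1 at $k=1$ and $2\alpha$ at $k=2$. The additional hypothesis says that $h_1=0$. ∎

*Proof of Theorem 1.* Define

$$
f=w(x_1;x_2,\dots,x_n)\,r(x_1)-t(x_1),\qquad \bar f=\int f\,dP_0(x_1),\qquad g=f-\bar f .
$$

Because $r\,dP_0=dP_1$, we have $\bar f=\int w(x;x_2,\dots,x_n)\,dP_1(x)-\psi$. Given the controls, the weights $m_j$ are therefore independent and identically distributed with mean $\psi+\mathbb U\bar f$. Also $\bar I=\mathbb Uf=\mathbb UI$. Hence

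$$
\varepsilon=\varepsilon_1-\mathbb Ug,\qquad\varepsilon_1=\hat\psi-\mathbb E(\hat\psi\mid\text{controls}).
$$

The two terms have mean zero and are orthogonal.

(a) This follows from the last display, the identity $\bar I=\mathbb UI$ and the third fact above.

(b) The weight $m_1$ is an average of variables distributed as $W$, so

$$\mathbb E\varepsilon_1^2\le\operatorname{Var}(m_1)/N_1\le\operatorname{Var}(W)/N_1.$$

The lemma bounds the other term, since $\|g\|^2\le\operatorname{Var}(F)$.

(c) Hoeffding's lemma gives $\mathbb E(e^{\lambda\varepsilon_1}\mid\text{controls})\le\exp\{\lambda^2b_1^2/(8N_1)\}$. Next, $\mathbb Ug$ is the average, over sets $D$ of size $n-1$, of

$$\frac1{N_0-n+1}\sum_{i\notin D}g(X_i;X_D).$$

Given $X_D$, this is a mean of at least $N_0/2$ independent centered variables with range at most $b_0$. Jensen's inequality, used as for cross-validation in [25], gives $\mathbb Ee^{-\lambda\mathbb Ug}\le\exp\{\lambda^2b_0^2/(4N_0)\}$. Combine the two bounds and apply Chernoff's inequality to each tail.

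(d) The error $\varepsilon$ is linear in the pair $(w,t)$, and it equals $\ell(v)$ for the pair $(v,t)$. So $\varepsilon-\ell(v)$ is the error for the pair $(u,0)$, where $u=w-v$.

For that pair, $f=F-\mathbb E(F\mid X_1)$. Thus $\mathbb E(g\mid X_1)=0$ and $\|g\|^2\le\mathbb E\operatorname{Var}(F\mid X_1)$. The lemma gives the second term in (d).

For the first term, let $\sigma^2=\mathbb E\operatorname{Var}(W\mid X'_1)$. The weight of case 1 under $u$ has second moment at most

$$\mathbb E\{\mathbb Uu(X'_1;\cdot)\}^2+\sigma^2/L.$$

Given $X'_1$, the kernel $u(X'_1;\cdot)$ has mean zero and order $n-1$. The third fact bounds the first summand by $\alpha\sigma^2$. Hence $\mathbb E\varepsilon_1^2\le(\alpha+1/L)\sigma^2/N_1$. ∎

If the algorithm is randomized or depends on the order of the records, use a fresh seed and a random order in every run. The same proof applies, with $f$ and $\bar m_i$ averaged over seeds and orders.

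## B. Proof of efficiency

*Proof of Corollary 1.* Let $r\le B$. Theorem 1(a) gives $\mathbb E\bar I^2\le\mathbb EI^2=o(1/N_0)$.

Put $e=\mathbb E\{w_1-v(X_1)\}^2$. The two expected conditional variances in Theorem 1(d) are at most $Be$ and $B^2e$. Also,

$$\mathbb E\{w_1-\omega(X_1)\}^2=e+P_0(v-\omega)^2.$$

So under either (i) or (ii), both $(\alpha+1/L)e$ and $P_0(v-\omega)^2$ tend to zero. The first limit makes the bound in (d) $o(1/N_0)$. The second gives

$$\mathbb E\{\ell(v)-\ell(\omega)\}^2\le(B/N_1+B^2/N_0)\,P_0(v-\omega)^2=o(1/N_0).\qquad∎$$

*Proof of Corollary 2.* We need mean-square versions of cohort results of the kind in [21], and prove them directly. The function $J$ is strictly convex, so its minimizer $w$ is unique and defines a symmetric rule. Write $\kappa_c=\kappa(c,\cdot)$. Let

$$\Sigma=\mathbb E\{(1-A)\,\kappa_C\otimes\kappa_C\}$$

under $P_0$, and let $\hat\Sigma$ be its empirical version. The eigenvalues $\sigma_j$ of $\Sigma$ sum to at most 1.

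Let $\zeta_0$ be the value of $\zeta$ at the true weights. We have

$$\mathbb E(\omega-A\mid C)=0,\qquad \mathbb E\{(\omega-A)^2\mid C\}=\pi_1/\pi_0\le\pi_0/\eta^2.$$

So $\zeta_0$ has mean zero and covariance operator at most $\Sigma/(n\eta^2)$.

Put $\delta=n^{-1/4}$ and $h=(\Sigma+\delta)^{-1}\zeta_0$. Consider the competing weights $\tilde w_i=\omega(X_i)-(1-A_i)h(C_i)$. They satisfy

$$\zeta(\tilde w)=\zeta_0-\hat\Sigma h=\delta h+(\Sigma-\hat\Sigma)h.$$

By dominated convergence,

$$n\,\mathbb E\|\delta h\|^2_{\mathcal H}\le\eta^{-2}\sum_j\frac{\delta^2\sigma_j}{(\sigma_j+\delta)^2}\to0 .$$

Both $\zeta_0$ and $\hat\Sigma-\Sigma$ are averages of bounded, centered, independent elements of a Hilbert space, the latter in Hilbert–Schmidt norm. Their fourth moments are $O(n^{-2})$. By Cauchy–Schwarz,

$$n\,\mathbb E\|(\Sigma-\hat\Sigma)h\|_{\mathcal H}^2=O\{1/(n\delta^2)\}\to0.$$

Likewise $\mathbb E\sup_ch(c)^2\le\mathbb E\|\zeta_0\|_{\mathcal H}^2/\delta^2\to0$. Therefore

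$$\limsup\mathbb EJ(w)\le\lim\mathbb EJ(\tilde w)=P_0\omega^2. \tag{4}$$

In particular, $\mathbb Ew_1^2$ is bounded and $\mathbb E\|\zeta(w)\|^2_{\mathcal H}\to0$. For $f\in\mathcal H$, exchangeability gives

$$\mathbb E\{w_1f(C_1)\}-P_0(\omega f)=\mathbb E\langle\zeta(w),f\rangle\to0 .$$

By density, the left side also tends to zero for $f=\pi_1/\pi_0$. As $w_1=0$ when $A_1=1$, this says that $\mathbb E\{w_1\omega(X_1)\}\to P_0\omega^2$. With (4),

$$
n\,\mathbb E\|\zeta(w)\|_{\mathcal H}^2+\mathbb E\{w_1-\omega(X_1)\}^2=\mathbb EJ(w)-2\,\mathbb E\{w_1\omega(X_1)\}+P_0\omega^2\to0 .
$$

Since $I=\langle\zeta(w),r(\cdot,0)\rangle$, Corollary 1(i) applies to the denominator. The error of the numerator $N_1^{-1}\sum_jA'_j$ is exactly its own $\ell(\omega)$. The delta method completes the proof. ∎

## C. Proof of the general transfer

*Proof of Theorem 2.* The construction is linear in $T$. Working coordinatewise, we may take $T$ real.

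*Step 1: an auxiliary experiment.* Fix an integer $M\ge n$ and $0<\nu\le M$. Replace the cases by $M$ independent slots. Each slot holds a draw from $P_1$ with probability $\nu/M$ and is otherwise empty. Call its law $\tilde P_1$. Assume (2) with $\beta=n\rho/\nu$. The choice $M=\nu=N_1$ gives the original design.

For $f\in L^2(Q)$, write $f_y=f(\cdot,y)$ and define

$$K_0f=f_0,\qquad K_1f=(\rho M/\nu)(f_1-f_0),$$

with $K_1f=0$ on an empty slot. Then

$$P_0K_0f+\tilde P_1K_1f=Qf,\qquad K_01=1,\qquad K_11=0. \tag{5}$$

*Step 2: a contraction.* Define $Kf=(\sqrt\alpha\,K_0f,\ \sqrt{n/M}\,K_1f)$ in $L^2(P_0)\oplus L^2(\tilde P_1)$. With $p=\rho r$,

$$\|Kf\|^2=P_0\{\alpha f_0^2+\beta p(f_1-f_0)^2\},\qquad\|f\|^2=P_0\{(1-p)f_0^2+pf_1^2\}.$$

Completing the square gives

$$
\|f\|^2-\|Kf\|^2=P_0\left[\frac p{1-\beta}\{(1-\beta)f_1+\beta f_0\}^2+\Big(1-\alpha-\frac p{1-\beta}\Big)f_0^2\right].
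$$

This is nonnegative by (2). So $K$ is a contraction, and hence so is every tensor power $K^{\otimes k}$.

*Step 3: the statistic.* For $g\in L^2(Q^k)$ with $k\le n$, and $S\subset\{1,\dots,k\}$, let $K_Sg$ apply $K_1$ to the arguments in $S$ and $K_0$ to the rest. Let $\mathbb U$ now average over distinct slots for the former and distinct controls for the latter. Define

$$\Lambda g=\sum_S\mathbb U(K_Sg),\qquad T^*=\Lambda T .$$

This does not involve $(P_0,P_1)$, and it equals (3) when $M=\nu=N_1$. The map $\Lambda$ is continuous in $L^2$. Indeed, since $\rho B<1$, each evaluation of $g$ in it is at a point whose law is bounded by a multiple of $Q^k$.

The value $\Lambda g$ is unchanged by permuting the arguments of $g$. By the last two identities in (5), it is also unchanged by deleting an argument on which $g$ does not depend. Let $T_k$ be the symmetric degenerate kernels in the Hoeffding decomposition of $T$ under $Q$. Then

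$$
T^*=\mathbb E_QT+\sum_{k=1}^n\binom nk\Lambda T_k,\qquad\operatorname{Var}_Q(T)=\sum_{k=1}^n\binom nk\|T_k\|^2 .
$$

*Step 4: centering.* Let $K^\circ_sf$ be $K_sf$ minus its mean, and define $K_S^\circ$ accordingly. We claim that for degenerate $g$,

$$\Lambda g=\sum_S\mathbb U(K_S^\circ g).$$

By linearity and continuity, it suffices to take $g=f^{(1)}\otimes\dots\otimes f^{(k)}$ with every $Qf^{(l)}=0$. Write $K_sf^{(l)}=K_s^\circ f^{(l)}+a_{sl}$. By (5), $a_{0l}+a_{1l}=0$.

Expand all products in $\Lambda g$. In a term containing a constant, let $l$ be the first position holding one. Pair this term with the one in which $a_{0l}$ and $a_{1l}$ are exchanged. A U-statistic is unaffected by an argument on which its kernel does not depend, so the two terms cancel. This proves the claim.

*Step 5: the variance.* For $|S|=i$ and $j=k-i$, the statistic $\mathbb U(K^\circ_ST_k)$ depends on $S$ only through $i$. It is a degenerate two-sample U-statistic of order $(i,j)$. Such statistics have mean zero and are orthogonal for distinct $(i,j)$. Since centering is an orthogonal projection, its second moment is at most

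$$\|K_ST_k\|^2\Big/\Big\{\binom Mi\binom{N_0}j\Big\}.$$

Thus $\mathbb ET^*=\mathbb E_QT$. Because $n\le\min(M,N_0)$,

$$
\frac{\binom nk\binom ki}{\binom Mi\binom{N_0}j}=\frac{\binom ni\binom{n-i}j}{\binom Mi\binom{N_0}j}\le\Big(\frac nM\Big)^i\alpha^j .
$$

Consequently,

$$
\operatorname{Var}(T^*)\le\sum_{k\ge1}\binom nk\sum_{i=0}^k\binom ki\Big(\frac nM\Big)^i\alpha^{k-i}\|K_{\{1,\dots,i\}}T_k\|^2=\sum_{k\ge1}\binom nk\|K^{\otimes k}T_k\|^2\le\operatorname{Var}_Q(T).
$$

Taking $M=\nu=N_1$ proves (a).

*Step 6: the case $n>N_1$.* Take $M=n$ and $\nu=N_1$. Let $E$ be the event that at most $N_1$ slots are filled. Using the observed cases, we can simulate the slots conditionally on $E$. The resulting statistic has mean squared error at most $\mathbb E_Q(T-\theta)^2/\mathbb P(E)$, and averaging over the simulation cannot increase this.

A binomial variable with integer mean has that mean as a median [26], so $\mathbb P(E)\ge1/2$. With $\nu=(1-\epsilon)N_1$ instead, Bernstein's inequality gives $\mathbb P(E)\ge1-e^{-\epsilon^2N_1/2}$. This proves (b). ∎

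*Proof of Corollary 3.* For the upper bound, $\alpha\le1/2$, $\beta\le1/2$ and $\rho B=1/4$, so (2) holds.

For the lower bound, use $N_0$ cohort members as controls and discard their outcomes. The number of cases among the others is binomial with mean at least $2N_1$. By Chernoff's inequality, it is below $N_1$ with probability at most $e^{-N_1/4}$. On that event, return a fixed value of the parameter. Otherwise, apply any given CC estimator to the controls and the first $N_1$ cases. ∎

## D. Proof of sharpness of the sample size condition

*Proof of Theorem 3.* Choose $b\in(1,B)$ with $p:=\rho b>(1-\alpha)(1-\beta)$. Put $u_0=\alpha$ and $u_1=\beta/(1-\beta)$. For $|z|\le n^{-1/3}$, define

$$
P_0(C=1)=\frac1b,\qquad P_0(A=1\mid C=0)=\frac12,\qquad P_0(A=1\mid C=1)=\frac{1-u_0z}2,
$$

$$
P_1(C=1)=1,\qquad P_1(A=1)=\frac{1+u_1z}2 .
$$

For large $n$, these pairs satisfy $r\le B$. They arise from case–cohort sampling of the population $Q$, so control exchangeability holds. The mRR is

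$$\theta(z)=\frac{(1+u_0z)(1+u_1z)}{(1-u_0z)(1-u_1z)},\qquad\theta'(0)=2(u_0+u_1)>0 .$$

Put $s=u_0+pu_1$. The Fisher information of the CC data at $z=0$ is $N_0u_0^2/b+N_1u_1^2\sim n\mathcal I_{CC}$, where

$$\mathcal I_{CC}=\frac1b\Big(\frac{u_0^2}\alpha+\frac{pu_1^2}\beta\Big)=\frac{pu_1^2+s}b .$$

In the cohort, the cells with $C=1$ have probabilities $p(1\pm u_1z)/(2b)$ for cases and $(1-p\mp sz)/(2b)$ for non-cases. The other cells do not depend on $z$. The information per member at $z=0$ is

$$\mathcal I_Q=\frac1b\Big(pu_1^2+\frac{s^2}{1-p}\Big).$$

The choice of $b$ is equivalent to $s>1-p$, so $\mathcal I_Q>\mathcal I_{CC}$.

The cohort cell probabilities are linear in $z$. Hence the sample mean of the score at zero, divided by $\mathcal I_Q$, is an unbiased estimator $\hat z$. Its variance is $\{1+o(1)\}/(n\mathcal I_Q)$, uniformly over the model. The estimator $1+\theta'(0)\hat z$ has squared bias $O(n^{-4/3})$, so

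$$\limsup nR_Q(n)\le\theta'(0)^2/\mathcal I_Q.$$

For a smooth prior density $\lambda$ vanishing at the endpoints, the van Trees inequality [27] bounds the Bayes risk of any estimator below by

$$\Big(\int\theta'\lambda\Big)^2\Big/\Big(\int\mathcal I\lambda+\int(\lambda')^2/\lambda\Big),$$

where $\mathcal I(z)$ is the information in the data. A squared cosine prior on $|z|\le n^{-1/3}$ has $\int(\lambda')^2/\lambda=O(n^{2/3})$. Therefore $\liminf nR_{CC}\ge\theta'(0)^2/\mathcal I_{CC}$, and the result follows. ∎

## E. Proof that no synthetic cohort exists

*Proof of Theorem 4.* Let $A$ be an independent fair coin among both cases and controls. Among controls, let $C$ be uniform on $[0,1]$. Divide this interval into $2J$ equal cells, and let $\xi$ be the union of $J$ cells chosen uniformly at random. Among cases, let $C$ be uniform on $\xi$. Then $r=2$ on $\xi$ and $r=0$ elsewhere. Put $s_\xi=1-r\in\{-1,1\}$.

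Let $G_\xi$ be the set of cohorts whose $n$ records lie in distinct cells and satisfy

$$\sum_i(1-y_i)\,s_\xi(c_i)\ge n\rho/2 .$$

Under $Q$, each summand lies in $[-1,1]$ and has mean $P_0\{(1-\rho r)(1-r)\}=\rho$. Hoeffding's inequality and a union bound for repeated cells give

$$Q^n(G_\xi)\ge1-e^{-n\rho^2/8}-n^2/(4J).$$

Now take any $n$ records computed from the CC data and an independent seed, and condition on the data and the seed. Then $\xi$ is uniform among the choices containing all cells occupied by cases. On those cells $s_\xi=-1$. On any $n$ other cells, the signs converge in total variation to independent fair signs as $J\to\infty$, uniformly in the data. By Hoeffding's inequality, the records belong to $G_\xi$ with probability at most $e^{-n\rho^2/8}+o(1)$.

Fix $J$ so large that this probability is at most $\gamma$, and that $Q^n(G_\xi)\ge1-\gamma$ for every $\xi$.

(a) For some $\xi$, the output lies in $G_\xi$ with probability at most $\gamma$. This event shows that the total variation distance is at least $1-2\gamma$.

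(b) For $\theta=\pm1$, let $T=\theta\,\mathbb I_{G_\xi}$. Then $\mathbb E_Q(T-\theta)^2\le\gamma$.

Run the procedure with every evaluation answered by zero. Each of its at most $H$ queries is then a function of the data and the seed. So with probability at least $1-H\gamma$, none lies in $G_\xi$. On this event, the actual runs for $\theta=1$ and $\theta=-1$ both coincide with that run and return the same value $x$. Since

$$\tfrac12\{(x-1)^2+(x+1)^2\}\ge1,$$

the mean squared error averaged over $\xi$ and $\theta$ is at least $1-H\gamma$. Some choice of $\xi$ and $\theta$ attains this bound. ∎
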